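# Adaptive and minimax oracle inequalities in noisy quantization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study risk minimization over a general class of quantizers when the sample is corrupted by additive noise. Under margin, entropy and anisotropic smoothness assumptions, Loustau (2013a) proved an exact oracle inequality for entropy exponents $\rho<1$, with a bandwidth that depends on unknown parameters. We determine the optimal residual term for every $\rho>0$. It has four regimes: the earlier rate is optimal in one of them and is improved by a power of $n$ in another. A single estimator attains all four, with no logarithmic loss and without knowledge of the margin or of the smoothness. It selects a bandwidth separately for each link of a chaining scheme. Matching lower bounds hold for a class of bounded losses that does not depend on $n$.

## 1. Introduction

Quantization summarizes a probability distribution by a simple object, such as a codebook or a curve. Let $X$ have an unknown density $f$ on $\mathbb R^d$, let $\mathcal G$ be a set of quantizers and let $\ell$ be a loss function. The risk on a compact set $K$ with nonempty interior, and the excess risk, are
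$$R(g)=\int_K\ell(g,x)f(x)\,dx,\qquad \mathcal E(g)=R(g)-\inf_{\mathcal G}R .$$
In noisy quantization one observes only $Z_i=X_i+\xi_i$, $i=1,\dots,n$. The $X_i$ have density $f$, the $\xi_i$ have a known density $\eta$, and all these variables are independent.

**Example 1 (Codebooks).** For $k$-means, $g=(c_1,\dots,c_k)$ and $\ell(g,x)=\min_j|x-c_j|^2$. The class is finite dimensional.

**Example 2 (Principal curves and surfaces).** Here $g$ maps $[0,1]^{d'}$ to $\mathbb R^d$ and $\ell(g,x)=\min_y|x-g(y)|^2$ (see Kégl et al., 2000, for $d'=1$). The entropy is polynomial, which is the case studied in this paper.

The usual method plugs a deconvolution kernel estimator of $f$ into $R$ and minimizes the result. It was introduced for discriminant analysis by Loustau and Marteau (2015) and extended by Loustau (2013a,b); Klemelä and Mammen (2010) study a related method for inverse problems. Suppose that $f$ has Hölder smoothness $s=(s_j)$, that the noise has degrees of ill-posedness $\beta=(\beta_j)$, and that the margin parameter is $\kappa\ge1$. Suppose also that the losses have bracketing entropy $O(\varepsilon^{-2\rho})$ with $0<\rho<1$. The main theorem of Loustau (2013a) then bounds the excess risk, with high probability, by
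$$C\,n^{-\frac{\kappa}{(2\kappa-1)(1+B)+\rho}},\qquad B=\sum_{j=1}^d\frac{\beta_j}{s_j}. \tag{1}$$

The bandwidth behind (1) depends on $\kappa$, $\rho$ and $s$, and its adaptive choice is posed there as an open problem. Chichignoud and Loustau (2014) adapt to isotropic smoothness, with a logarithmic loss and a known margin constant. Chichignoud and Loustau (2015) handle anisotropy without loss, for a finite dimensional parameter and a risk with positive definite Hessian. Lower bounds are known in classification (Loustau and Marteau, 2015), and the preprint version of Loustau (2013b) asks for them for general losses.

We answer both questions for general classes. We first prove an oracle inequality that needs neither margin nor smoothness. Its residual is an entropy integral in which the bias–variance trade-off is made *inside* the integral. From it we derive an adaptive rate for every $\rho>0$. For $\rho<1$, this rate is (1) with $\rho$ replaced by
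$$\min\Big\{\rho,\ (\kappa-\tfrac12)\sum_j 1/s_j\Big\}.$$
We then show that the rate cannot be improved, whatever the values of the parameters.

Section 2 presents the estimator and the assumptions, and Section 3 the results. Section 4 applies them to principal curves and surfaces, and Section 5 concludes. The proofs are in Sections 6 and 7.

## 2. Chained deconvolution

### 2.1 Construction of the estimator

Write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L_2(K)$. We assume that $f$ and every $\ell(g)=\ell(g,\cdot)$ belong to this space. Put $\mathsf d(g,g')=\|\ell(g)-\ell(g')\|$, and identify quantizers at distance zero. The space $(\mathcal G,\mathsf d)$ is assumed totally bounded, with diameter $\Delta>0$. Its entropy $H(\varepsilon)$ is the logarithm of the largest cardinality of a subset whose pairwise distances exceed $\varepsilon$.

The construction requires that the Fourier transform $\mathcal F\eta$ does not vanish. It uses a number $Q\ge1$ such that
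$$\|f*\eta\|_\infty\le Q. \tag{2}$$
When $\eta$ is bounded, $Q=1\vee\|\eta\|_\infty$ works for every $f$.

Fix a real even Schwartz function $\mathsf k$ on $\mathbb R$ whose Fourier transform takes values in $[0,1]$, equals $1$ on $[-\frac12,\frac12]$ and vanishes outside $[-1,1]$. For $\lambda\in(0,1]^d$, define
$$\mathcal K_\lambda(x)=\prod_j\lambda_j^{-1}\mathsf k(x_j/\lambda_j),\qquad \widetilde{\mathcal K}_\lambda=\mathcal F^{-1}\big[\mathcal F\mathcal K_\lambda/\mathcal F\eta\big],$$
$$V(\lambda)=\sup\{|\mathcal F\eta(\omega)|^{-1}:|\omega_j|\le\lambda_j^{-1}\text{ for all }j\},\qquad M(\lambda)=\prod_j\lambda_j^{-1}.$$
Fourier inversion gives $\mathbb E\widetilde{\mathcal K}_\lambda(x-Z_1)=\mathcal K_\lambda*f(x)$.

Let $n\ge3$ and let $t\ge1$ be a confidence parameter. Set
$$J=\lceil\log_2n\rceil,\qquad \Lambda=\{2^{-l}:l=0,\dots,J^2\}^d,\qquad t_n=t+\log(J|\Lambda|).$$

**Step 1: nets.** Put $\varepsilon_k=2^{-k}\Delta$. Choose $T_0\subset\dots\subset T_J\subset\mathcal G$, where $T_k$ is maximal among the sets whose pairwise distances exceed $\varepsilon_k$. Then $T_0$ is a singleton, $T_k$ is an $\varepsilon_k$-net, and $\log|T_k|\le H(\varepsilon_k)$.

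**Step 2: medians of means.** Let $u\in L_2(K)$ be a unit vector and $q\le n$ a positive integer. Form $q$ disjoint blocks of $\lfloor n/q\rfloor$ observations. Let $\hat\theta_{\lambda,q}(u)$ be a median of the block averages of $\langle u,\widetilde{\mathcal K}_\lambda(\cdot-Z_i)\rangle$. For $q>n$, put $\hat\theta_{\lambda,q}(u)=0$. At level $k\in\{1,\dots,J\}$ we use
$$q_k(\lambda)=\big\lceil8\big(\min\{2\log|T_k|,M(\lambda)\}+t_n\big)\big\rceil,\qquad \hat\theta^k_\lambda=\hat\theta_{\lambda,q_k(\lambda)},\qquad \Sigma_k(\lambda)=17\,V(\lambda)\sqrt{Qq_k(\lambda)/n}.$$

**Step 3: one bandwidth for each pair.** Let $g\ne g'$ belong to $T_J$. Let $k$ be the least index with $g,g'\in T_k$, and put $u=(\ell(g)-\ell(g'))/\mathsf d(g,g')$. With $\lambda\vee\mu$ the coordinatewise maximum, define
$$A(\lambda)=\max_{\mu\in\Lambda}\big(|\hat\theta^k_{\lambda\vee\mu}(u)-\hat\theta^k_\mu(u)|-2\Sigma_k(\mu)\big)_+,\qquad \hat\lambda\in\arg\min_{\lambda\in\Lambda}\{A(\lambda)+2\Sigma_k(\lambda)\}.$$
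We estimate $R(g)-R(g')$ by $\hat\Gamma(g,g')=\mathsf d(g,g')\,\hat\theta^k_{\hat\lambda}(u)$.

**Step 4: one empirical risk.** The numbers $\hat\Gamma(g,g')$ need not be the increments of a function. For a real function $F$ defined on $T_k$, put
$$[F]_k=\max_{g\ne g'\in T_k}\frac{|F(g)-F(g')-\hat\Gamma(g,g')|}{\mathsf d(g,g')},\qquad a_k=\min_F\,[F]_k,$$
with $[F]_0=0$. Each $a_k$ is the value of a linear program. By Lemma 3 below, some function $\hat R$ on $T_J$ satisfies
$$[\hat R]_k\le8a_k\quad\text{for all }k\le J. \tag{3}$$
Take the one with least Euclidean norm. The estimator is
$$\hat g\in\arg\min_{g\in T_J}\hat R(g).$$
All ties are broken in a fixed order.

Step 3 is the rule of Goldenshluger and Lepski (2011), with the comparison through $\lambda\vee\mu$ of Kerkyacharian, Lepski and Picard (2001). The analysis of Step 2 follows Lugosi and Mendelson (2019). For direct data, Bartl and Mendelson (2025) estimate the links of a chain by robust means. In the present problem each link also carries an unknown bias. Step 4 reconciles the links without knowing their accuracy.

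### 2.2 Assumptions

For the upper bounds we use the noise assumption in the one-sided form of Chichignoud and Loustau (2015).

**(NA)** There are $c_\eta>0$ and $\beta\in[0,\infty)^d$ such that $|\mathcal F\eta(\omega)|\ge c_\eta\prod_j(1+|\omega_j|)^{-\beta_j}$ for all $\omega$.

The lower bound requires a converse, of the kind used by Fan (1991) and Loustau and Marteau (2015).

**(NA′)** For every $\gamma\in\{0,1\}^d$, the derivative $\partial^\gamma\mathcal F\eta$ exists, is continuous, and satisfies $|\partial^\gamma\mathcal F\eta(\omega)|\le C_\eta\prod_j(1+|\omega_j|)^{-\beta_j}$.

Noise with independent Laplace, gamma or symmetrized gamma coordinates satisfies both conditions.

Let $\underline s_j$ be the largest integer smaller than $s_j>0$, and $\bar s_j$ the smallest integer larger than $s_j$. Write $\nabla_{j,y}\phi(x)=\phi(x+ye_j)-\phi(x)$ and $\|\phi\|_*=\sup_z\|\phi\|_{L_2(K+z)}$.

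**Definition 1.** A function $f$ belongs to the Hölder class $\mathcal H(s,L)$ if $\|\nabla_{j,y}\partial_j^{\underline s_j}f\|_\infty\le L|y|^{s_j-\underline s_j}$ for all $j$ and $y$. It belongs to the local Nikol'skii class $\mathcal N(s,L)$ if $\|\nabla_{j,y}^{\bar s_j}f\|_*\le L|y|^{s_j}$ for all $j$ and $y$.

If $f\in\mathcal H(s,L)$, then writing $\underline s_j$ differences as an integral of $\partial_j^{\underline s_j}f$ gives $\|\nabla^{\bar s_j}_{j,y}f\|_\infty\le2L|y|^{s_j}$. Hence $\mathcal H(s,L)\subset\mathcal N(s,2|K|^{1/2}L)$.

## 3. Main results

The rates depend on a margin assumption, which goes back to Mammen and Tsybakov (1999), and on an entropy assumption.

**MA($\kappa$)** There are $\kappa\ge1$ and $\kappa_0>0$ such that every $g\in\mathcal G$ admits a minimizer $g^*(g)$ of $R$ with $\mathsf d(g,g^*(g))^2\le\kappa_0\,\mathcal E(g)^{1/\kappa}$.

**EA($\rho$)** There are $\rho,c>0$ such that $H(\varepsilon)\le c\,\varepsilon^{-2\rho}$ for all $\varepsilon>0$.

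The margin assumption is that of Loustau (2013a), and it allows any number of minimizers. Two functions in the same bracket of $L_2$-size $\varepsilon$ are at distance at most $\varepsilon$. Thus EA($\rho$) is weaker than the corresponding bracketing condition.

### 3.1 Exact oracle inequalities

With the convention $\mathcal K_0*f=f$, define
$$b_f(\lambda)=\max_{\mu\in\Lambda\cup\{0\}}\|\mathcal K_{\lambda\vee\mu}*f-\mathcal K_\mu*f\|,$$
$$\Omega_n(\varepsilon)=\min_{\lambda\in\Lambda}\Big\{b_f(\lambda)+V(\lambda)\sqrt{Q\,\frac{\min\{H(\varepsilon),M(\lambda)\}+t_n}{n}}\Big\}.$$

**Theorem 1 (General oracle inequality).** Suppose that $\mathcal F\eta$ does not vanish and that (2) holds. With probability at least $1-e^{-t}$, for all $g\in\mathcal G$,
$$R(\hat g)\le R(g)+C_0\int_0^{\mathsf d(\hat g,g)}\Omega_n(\varepsilon)\,d\varepsilon+\frac{\Delta\|f\|}{n},$$
where $C_0$ is an absolute constant.

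To state the rates, put
$$B=\sum_j\frac{\beta_j}{s_j},\qquad D=\sum_j\frac1{s_j},\qquad \rho_{\rm c}=1+B,\qquad \rho_{\rm s}=\frac{(2\kappa-1)D}2,$$
and
$$\psi_n=\begin{cases}
n^{-\frac{\kappa}{(2\kappa-1)(1+B)+\rho}}&\text{(I)}\quad \rho<\min\{\rho_{\rm c},\rho_{\rm s}\},\\[4pt]
n^{-\frac1{2+2B}}\log n&\text{(II)}\quad \rho=\rho_{\rm c}<\rho_{\rm s},\\[4pt]
n^{-\frac{2\rho+D}{2\rho(2+2B+D)}}&\text{(III)}\quad \rho_{\rm c}<\rho<\rho_{\rm s},\\[4pt]
n^{-\frac{\kappa}{(2\kappa-1)(1+B)+\rho_{\rm s}}}&\text{(IV)}\quad \rho\ge\rho_{\rm s}.
\end{cases}$$

**Theorem 2 (Adaptive exact oracle inequality).** Suppose that (NA), (2), MA($\kappa$) and EA($\rho$) hold, and that $f\in\mathcal N(s,L)$. For all $n\ge3$ and $t\ge1$, with probability at least $1-e^{-t}$,
$$R(\hat g)\le\inf_{\mathcal G}R+C\Big[\psi_n+(t/n)^{\vartheta}\Big],\qquad \vartheta=\frac{\kappa}{(2\kappa-1)(1+B)}.$$
The constant $C$ depends only on $d,K,\mathsf k,Q,s,L$ and the constants in the assumptions. For $t=\log n$, we have $\mathcal E(\hat g)\le C\psi_n$ with probability at least $1-1/n$, and $\mathbb E\,\mathcal E(\hat g)\le C\psi_n$.

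**Remark 1 (Comparison with Loustau, 2013a).** For $\rho<1$ only regimes (I) and (IV) occur. The rate equals (1) if $\rho\le\rho_{\rm s}$, and is faster by a power of $n$ if $\rho>\rho_{\rm s}$. For example, take $d=1$, Laplace noise, $s=4$, $\kappa=1$ and $\rho=3/4$. Then (1) is $n^{-4/9}$, whereas $\psi_n=n^{-8/13}$. In general, $\psi_n=o(n^{-1/2})$ exactly when $(2\kappa-1)B+\min\{\rho,\rho_{\rm s}\}<1$.

**Remark 2 (Adaptation).** The estimator does not use $\kappa,\kappa_0,\rho,c,s$ or $L$, nor an upper bound on $s$. The logarithm in regime (II) is not a cost of adaptation, since it also appears in the lower bound.

**Remark 3 (The two thresholds).** With one bandwidth, chaining leads to $\int_0\varepsilon^{-\rho}d\varepsilon$, which diverges at $\rho=1$. With one bandwidth per scale, the integrand becomes $\varepsilon^{-\rho/(1+B)}$. This moves the threshold to $\rho_{\rm c}$.

Beyond $\rho_{\rm s}$, the size of $\mathcal G$ no longer matters. Taken alone, the upper bound in regime (IV) also follows from the Cauchy–Schwarz inequality and an $L_2$-optimal density estimator, such as those of Comte and Lacour (2013). The next theorem shows that this plug-in rate is then optimal.

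### 3.2 Lower bound

**Theorem 3.** Suppose that (NA′) holds. Fix $\kappa\ge1$, $s\in(0,\infty)^d$ and $\rho,c,\kappa_0,L>0$. There are a countable set $\mathcal G$, a loss with values in $[0,1]$ and a constant $c_*>0$, none of which depends on $n$, with the following properties.

1. The $L_2(K)$-entropy with bracketing of $\{\ell(g):g\in\mathcal G\}$ is at most $c\,\varepsilon^{-2\rho}$ for all $\varepsilon>0$.
2. Let $\mathcal P$ be the set of densities $f\in\mathcal N(s,L)$ that are bounded by $1$ and satisfy MA($\kappa$) with constant $\kappa_0$. For all large $n$,
$$\inf_{\tilde g}\ \sup_{f\in\mathcal P}\ \mathbb P_f\big(\mathcal E(\tilde g)\ge c_*\psi_n\big)\ge\tfrac17,$$
where the infimum is over all estimators with values in $\mathcal G$.

The same holds with $\mathcal H(s,L)$ in place of $\mathcal N(s,L)$ in regimes (I), (III) and (IV), and in regime (II) if no $s_j$ is an integer.

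**Remark 4 (Optimality of the earlier rate).** For $\rho<1$ the example satisfies the bracketing, margin and Hölder assumptions of Loustau (2013a). Under (NA) and (NA′), the rate (1) is therefore the best possible exactly when $\rho\le\rho_{\rm s}$.

### 3.3 Non-exact oracle inequalities

When $f$ is bounded below on $K$, Loustau (2013a) also proves an inequality with leading constant larger than one. Its residual is (1) with $\kappa=1$. For nonnegative losses, an elementary argument removes both this residual and the entropy assumption. Write $\hat f_\lambda=n^{-1}\sum_i\widetilde{\mathcal K}_\lambda(\cdot-Z_i)$.

**Proposition 1.** Suppose that $\mathcal F\eta$ does not vanish, $\ell\ge0$, $f\in\mathcal H(s,L)$, and $f\ge c_0>0$ on $K$. For every $a\in(0,1)$ there are a bandwidth $\lambda$ and a constant $c'>0$, both independent of $n$, such that the following holds for large $n$. With probability at least $1-e^{-c'n}$, every minimizer $\tilde g$ of $g\mapsto\langle\ell(g),\hat f_\lambda\rangle$ satisfies
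$$R(\tilde g)\le\frac{1+a}{1-a}\,\inf_{\mathcal G}R .$$

## 4. Application to principal curves and surfaces

In Example 2, let $\mathcal G$ consist of the maps from $[0,1]^{d'}$ into a fixed ball whose Lipschitz constant is at most a fixed number. For $x\in K$ we have $|\ell(g,x)-\ell(g',x)|\le C\|g-g'\|_\infty$. The sup-norm entropy of such maps is $O(\varepsilon^{-d'})$ (Kolmogorov and Tikhomirov, 1959). Hence EA($\rho$) holds with $\rho=d'/2$, and the restriction $\rho<1$ would exclude every $d'\ge2$.

**Corollary 1.** Suppose that (NA) and (2) hold and that $f\in\mathcal N(s,L)$. Take $t=\log n$. With probability at least $1-1/n$,
$$\mathcal E(\hat g)\le C\begin{cases}(\log n/n)^{\frac1{2+2B}}&\text{if }d'<2+2B,\\[2pt] n^{-\frac1{2+2B}}\log n&\text{if }d'=2+2B,\\[2pt] n^{-\frac{d'+D}{d'(2+2B+D)}}&\text{if }d'>2+2B.\end{cases}$$
If MA($\kappa$) also holds, the same estimator attains $\psi_n$ with $\rho=d'/2$.

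**Remark 5 (Optimality).** Theorem 3 concerns the hardest class allowed by the assumptions. Squared distance losses have additional structure, and we do not claim that Corollary 1 is sharp.

## 5. Conclusion

Theorems 2 and 3 identify the best residual that can be guaranteed from the margin, the entropy, the smoothness of $f$ and the degrees of ill-posedness. One estimator attains it in all regimes.

The estimator works with nets of $\mathcal G$, and we make no claim about its computational cost. It requires $\eta$ and the bound $Q$. If $\mathcal N(s,L)$ is replaced by the Hölder class, the necessity of the logarithm in regime (II) remains open when some $s_j$ is an integer.

## 6. Proofs

We use the following standard facts. For (a) and (b), see Boucheron, Lugosi and Massart (2013). Fact (c) is due to McShane (1934).

(a) If a function $S$ of $q$ independent variables changes by at most $1$ when one variable changes, then $\mathbb P(S\ge\mathbb ES+y)\le e^{-2y^2/q}$.

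(b) Let $Y_1,\dots,Y_q$ be i.i.d. and integrable in a Hilbert space, and let $\epsilon_l$ be independent random signs. Let $U$ be a finite set of unit vectors, and let $\chi$ be $1$-Lipschitz with $\chi(0)=0$. Symmetrization and contraction give
$$\mathbb E\max_{u\in U}\sum_l\big[\chi(\langle u,Y_l\rangle)-\mathbb E\chi(\langle u,Y_l\rangle)\big]\le2\,\mathbb E\Big\|\sum_l\epsilon_lY_l\Big\|.$$

(c) A real Lipschitz function on a subset of a metric space extends to the whole space with the same Lipschitz constant.

Throughout, $p=2+2B$ and $h_+=n^{-1/(p+D)}$. The constant $C$ may change from line to line.

### 6.1 Intermediate lemmas

**Lemma 1.** Let $U$ be a finite set of unit vectors of $L_2(K)$. The event
$$\max_{u\in U}|\hat\theta_{\lambda,q}(u)-\langle u,\mathcal K_\lambda*f\rangle|>17\,V(\lambda)\sqrt{Qq/n}$$
has probability at most $|U|e^{-q/8}$. If $q\ge M(\lambda)$, it has probability at most $e^{-q/8}$.

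*Proof.* Put $v=QV(\lambda)^2$, and extend $u$ by zero outside $K$. By (2), Plancherel's identity and $Q\ge1$,
$$\mathbb E\langle u,\widetilde{\mathcal K}_\lambda(\cdot-Z_1)\rangle^2\le v,\qquad \|\widetilde{\mathcal K}_\lambda(\cdot-Z_1)\|^2\le\int_{\mathbb R^d}\widetilde{\mathcal K}_\lambda^2\le vM(\lambda).$$
The first bound gives $|\langle u,\mathcal K_\lambda*f\rangle|\le\sqrt v$. The event is therefore empty if $q>n$.

Let $q\le n$ and $n'=\lfloor n/q\rfloor\ge n/(2q)$. Put $z=12\sqrt{v/n'}$, so that $z\le17\sqrt{vq/n}$. Let $Y_l\in L_2(K)$ be the average over block $l$ of $z^{-1}\big(\widetilde{\mathcal K}_\lambda(\cdot-Z_i)-\mathcal K_\lambda*f\big)$. Then
$$\mathbb E|\langle u,Y_l\rangle|\le\tfrac1{12},\qquad \mathbb E\|Y_l\|^2\le M(\lambda)/144 .$$
Put $S(u)=\sum_l\min\{|\langle u,Y_l\rangle|,1\}$. If the median has error larger than $z$, then at least half of the blocks do, so $S(u)\ge q/2$.

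Since $\mathbb ES(u)\le q/12$, fact (a) and a union bound prove the first claim. If $q\ge M(\lambda)$, fact (b) gives
$$\mathbb E\max_{u\in U}S(u)\le\frac q{12}+\frac{2\sqrt{qM(\lambda)}}{12}\le\frac q4 .$$
Fact (a), applied to this maximum with $y=q/4$, proves the second claim. ∎

Define $e_k=\min_{\lambda\in\Lambda}\{3b_f(\lambda)+5\Sigma_k(\lambda)\}$. This sequence is nondecreasing in $k$. Since $q_k(\lambda)\le16(\min\{H(\varepsilon_k),M(\lambda)\}+t_n)$, we have
$$e_k\le340\,\Omega_n(\varepsilon_k). \tag{4}$$

**Lemma 2.** With probability at least $1-e^{-t}$, we have $[R]_k\le e_k$ for all $1\le k\le J$.

*Proof.* For each $(k,\lambda)$, apply Lemma 1 to the normalized loss differences of pairs in $T_k$. There are at most $|T_k|^2$ of them. Use the first claim if $2\log|T_k|\le M(\lambda)$, and the second otherwise. In both cases the exceptional probability is at most $e^{-t_n}$. The union over $(k,\lambda)$ has probability at most $e^{-t}$, and we work on its complement.

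Fix a pair as in Step 3, with level $k$ and direction $u$, and drop both from the notation. The function $\Sigma$ is nonincreasing in each coordinate. Therefore $|\hat\theta_{\lambda\vee\mu}-\hat\theta_\mu|\le b_f(\lambda)+2\Sigma(\mu)$, which means $A(\lambda)\le b_f(\lambda)$. For every $\lambda\in\Lambda$,
$$\begin{aligned}|\hat\theta_{\hat\lambda}-\langle u,f\rangle|&\le|\hat\theta_{\hat\lambda}-\hat\theta_{\lambda\vee\hat\lambda}|+|\hat\theta_{\lambda\vee\hat\lambda}-\hat\theta_\lambda|+|\hat\theta_\lambda-\langle u,f\rangle|\\
&\le\big(A(\lambda)+2\Sigma(\hat\lambda)\big)+\big(A(\hat\lambda)+2\Sigma(\lambda)\big)+\Sigma(\lambda)+b_f(\lambda)\\
&\le3b_f(\lambda)+5\Sigma(\lambda).\end{aligned}$$
The last line uses the definition of $\hat\lambda$. Thus $|\hat\Gamma(g,g')-R(g)+R(g')|\le e_k\,\mathsf d(g,g')$. Every pair in $T_k$ has level at most $k$, so the monotonicity of $e_k$ completes the proof. ∎

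The next lemma is deterministic. Extending a fit from one net to the next would add up the errors of all levels and could cost a factor $J$. We avoid this by extending only when the error has doubled.

**Lemma 3.** For any values of $\hat\Gamma$, some function on $T_J$ satisfies (3).

*Proof.* Both $[F]_k$ and $a_k$ are nondecreasing in $k$. We show by induction on $i$ that some $F$ on $T_i$ satisfies
$$[F]_i\le4a_i\qquad\text{and}\qquad[F]_k\le8a_k\ \text{ for all }k\le i.$$
Let $G$ attain $[G]_i=a_i$. If $a_i=0$, and in particular if $i=0$, take $F=G$.

Otherwise, let $i'<i$ be the largest index with $a_{i'}\le a_i/2$. It exists because $a_0=0$. Let $F'$ be the function on $T_{i'}$ given by the induction hypothesis. On $T_{i'}$, the function $F'-G$ has Lipschitz constant at most
$$[F']_{i'}+[G]_{i'}\le4a_{i'}+a_i\le3a_i .$$
By (c), it extends to a $3a_i$-Lipschitz function $W$ on $T_i$. Put $F=G+W$, so that $[F]_i\le4a_i$. For $k\le i'$ we have $[F]_k=[F']_k\le8a_k$. For $i'<k\le i$ we have $[F]_k\le4a_i\le8a_k$. ∎

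### 6.2 Proofs of Theorems 1 and 2 and of Corollary 1

**Proof of Theorem 1.** Work on the event of Lemma 2, and put $E=\hat R-R$ on $T_J$. Since $a_k\le[R]_k\le e_k$, property (3) shows that $E$ is $9e_k$-Lipschitz on $T_k$.

Let $g\in\mathcal G$ and $r=\mathsf d(\hat g,g)$. The function $R$ is $\|f\|$-Lipschitz and $\varepsilon_J\le\Delta/n$. So the claim holds if $r\le\varepsilon_J$.

Otherwise, choose $k\in\{1,\dots,J\}$ with $\varepsilon_k<r\le2\varepsilon_k$. Let $\pi_i$ map each quantizer to a nearest point of $T_i$. Then $\pi_J\hat g=\hat g$ and $\mathsf d(\pi_kg,\pi_k\hat g)\le4\varepsilon_k$. Also $\mathsf d(\pi_ig',\pi_{i-1}g')\le3\varepsilon_i$ for every $g'$. Since $\hat g$ minimizes $\hat R$,
$$R(\hat g)-R(\pi_Jg)\le E(\pi_Jg)-E(\hat g)\le36\,e_k\varepsilon_k+2\sum_{i=k+1}^J27\,e_i\varepsilon_i\le54\sum_{i=k}^Je_i\varepsilon_i .$$
The function $\Omega_n$ is nonincreasing, so $\varepsilon_i\Omega_n(\varepsilon_i)\le2\int_{\varepsilon_{i+1}}^{\varepsilon_i}\Omega_n$. By (4), the right-hand side above is at most $C_0\int_0^r\Omega_n$. Finally, $R(\pi_Jg)\le R(g)+\Delta\|f\|/n$. ∎

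**Proof of Theorem 2.** Assumption EA($\rho$) gives $\Delta\le(c/\log2)^{1/(2\rho)}$. Lemma 4 in the Appendix gives $b_f(\lambda)\le C\sum_j\lambda_j^{s_j}$. With $\lambda=(1,\dots,1)$, this yields $\|f\|\le|K|^{1/2}\|\mathcal K_\lambda\|_\infty+b_f(\lambda)\le C$. Hence $\mathcal E\le C$ on $\mathcal G$. We may therefore assume that $n$ is large and $t\le n/2$, so that $1\le t_n\le n$.

*The integrand.* For $h\in[n^{-1/2},1]$, choose $\lambda\in\Lambda$ with $h^{1/s_j}/2<\lambda_j\le h^{1/s_j}$ for all $j$. This is possible for large $n$. Then $b_f(\lambda)\le Ch$, $V(\lambda)\le Ch^{-B}$ and $M(\lambda)\le Ch^{-D}$. With $N=\varepsilon^{-2\rho}$, we obtain
$$\Omega_n(\varepsilon)\le Ch\Big(1+\sqrt{\frac{\min\{N,h^{-D}\}+t_n}{nh^p}}\Big).$$
Take
$$h=\max\big\{\min\{(N/n)^{1/p},h_+\},\ (t_n/n)^{1/p}\big\}\in[n^{-1/2},1].$$
Then $t_n\le nh^p$. Moreover, either $h\ge(N/n)^{1/p}$, in which case $N\le nh^p$, or $h\ge h_+$, in which case $h^{-D}\le nh^p$. Thus $\Omega_n(\varepsilon)\le Ch$.

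Theorem 1 now gives, for all $g$ and with $r=\mathsf d(\hat g,g)\le\Delta$,
$$R(\hat g)-R(g)\le C\Big[\Psi(r)+r\Big(\frac{t_n}n\Big)^{1/p}+\frac1n\Big],\qquad \Psi(r)=\int_0^r\min\{n^{-1/p}\varepsilon^{-\rho/\rho_{\rm c}},h_+\}\,d\varepsilon. \tag{5}$$

*The integral.* We always have $\Psi(r)\le h_+r$. The two terms in the minimum are equal at $\varepsilon=h_+^{D/(2\rho)}$. Hence, for $r\le\Delta$,
$$\Psi(r)\le C\begin{cases}n^{-1/p}\,r^{1-\rho/\rho_{\rm c}}&\text{if }\rho<\rho_{\rm c},\\ n^{-1/p}\log n&\text{if }\rho=\rho_{\rm c},\\ h_+^{1+D/(2\rho)}&\text{if }\rho>\rho_{\rm c}.\end{cases} \tag{6}$$

*The margin.* Take $g=g^*(\hat g)$ in (5), and put $\delta=\mathcal E(\hat g)$. Then $r\le\sqrt{\kappa_0}\,\delta^{1/(2\kappa)}$. One of the three terms in (5) is at least $\delta/(3C)$. If it is the third, then $\delta\le C/n$. If it is the second, then $\delta\le C(t_n/n)^{\vartheta}$. Suppose it is the first.

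- In regime (I), (6) gives $\delta\le Cn^{-1/p}\delta^{(1-\rho/\rho_{\rm c})/(2\kappa)}$. Thus $\delta\le Cn^{-2\kappa/((2\kappa-1)p+2\rho)}=C\psi_n$.
- In regimes (II) and (III), (6) gives $\delta\le C\psi_n$ directly.
- In regime (IV), $\delta\le Ch_+\delta^{1/(2\kappa)}$. Thus $\delta\le Ch_+^{2\kappa/(2\kappa-1)}=C\psi_n$.

In every regime, the exponent of $1/n$ in $\psi_n$ is strictly smaller than $\vartheta$, and $\vartheta\le1$. This is immediate in (I) and (IV). In (II) and (III), the exponent is at most $1/p<\vartheta$. Since $t_n\le t+C\log n$, it follows that
$$\frac1n+(t_n/n)^\vartheta\le C\big[\psi_n+(t/n)^\vartheta\big].$$
This proves the deviation bound. For $t=\log n$ we have $(t/n)^\vartheta\le C\psi_n$, and the exceptional event contributes at most $C/n$ to the expectation. ∎

**Proof of Corollary 1.** Inequalities (5) and (6) do not use the margin assumption. Apply them with $\rho=d'/2$, bound $r$ by $\Delta$, and take the supremum over $g$. The last assertion is Theorem 2. ∎

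### 6.3 Proof of Theorem 3

The proof uses Assouad's method (see Tsybakov, 2009), with a heavy-tailed base density as in Fan (1991). We build one hypercube for each sample size $2^m$; in regime (II) it spans about $m$ scales. An additional one-dimensional component of the loss then merges all the hypercubes into a single class.

We take $m\ge m_0$, with $m_0$ large. The constants below do not depend on $m$ or $m_0$.

**Step 1: building blocks.** Let $\phi_0$ be a smooth positive density on $\mathbb R$, constant on $[-1,1]$ and proportional to $y^{-2}$ for $|y|\ge2$. Put $f_0(x)=A_0^{-d}\prod_j\phi_0(x_j/A_0)$. For $A_0$ large, $f_0$ is bounded by $1/2$, equals a constant $c_0>0$ on $K$, and belongs to $\mathcal H(s,L/2)\cap\mathcal N(s,L/2)$.

Choose disjoint open cubes $I,I'\subset K$. Choose $\zeta\in C_c^\infty(I')$ with $\int\zeta=0$ and $\|\zeta\|=1$.

Fix an integer $P\ge\max_j\max\{\beta_j,\bar s_j\}$. There is an orthonormal wavelet $\varphi$ of class $C^P$, supported in $[0,S]$ for some integer $S$, whose moments of orders $0,\dots,P$ vanish (Daubechies, 1992). For $k\ge1$ and $i\in\mathbb Z^d$, put
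$$h_k=2^{-ks_1},\qquad l_j=\lfloor ks_1/s_j\rfloor,\qquad \varphi_{k,i}(x)=\prod_j\varphi(2^{l_j}x_j-Si_j).$$
For fixed $k$, these functions are supported in cells with disjoint interiors, each of volume $\asymp h_k^D$. Functions with different $k$ are orthogonal, because $l_1=k$. For large $k$, the number $M_k$ of cells contained in $I$ satisfies $c_1h_k^{-D}\le M_k\le Ch_k^{-D}$, for some $c_1\in(0,1]$.

**Step 2: scales.** In Steps 2 to 6, $n=2^m$. Put $h_-=n^{-1/(p+2\rho/(2\kappa-1))}$, and note that $h_-<h_+$ exactly when $\rho<\rho_{\rm s}$. Define a set of levels $\mathcal J_m$ as follows.

- In regime (I), it contains only the least $k$ with $h_k\le h_-$.
- In regime (II), it contains all $k$ with $h_-\le h_k\le h_+$.
- In regimes (III) and (IV), it contains only the least $k$ with $h_k\le h_+$.

For $k\in\mathcal J_m$ we have $1\le nh_k^p\le h_k^{-D}$. Put
$$N_k=\lceil c_1nh_k^p\rceil\le M_k,\qquad r_k=\min\big\{(nh_k^p)^{-1/(2\rho)},\ h_k^{1/(2\kappa-1)}\big\}.$$
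The first term attains this minimum exactly when $h_k\ge h_-$.

In regime (I), $r_kh_k\asymp h_-^{2\kappa/(2\kappa-1)}$. In regime (II), $r_kh_k=n^{-1/p}$ for all $k\in\mathcal J_m$, and $|\mathcal J_m|\asymp\log n$. In regimes (III) and (IV), $r_kh_k\asymp h_+^{1+\max\{D/(2\rho),\,1/(2\kappa-1)\}}$. So in every regime, $\delta_m=r_kh_k$ does not depend on $k\in\mathcal J_m$, and
$$|\mathcal J_m|\,\delta_m\asymp\psi_n,\qquad r_k^{2\kappa}\le\delta_m,\qquad N_k\le2r_k^{-2\rho}. \tag{7}$$
When there are several levels, the $r_k$ form a geometric sequence with ratio $2^{s_1}$. Hence, for every $\varepsilon>0$,
$$\sum_{k\in\mathcal J_m:\ r_k\le\varepsilon}r_k\le C\varepsilon,\qquad \sum_{k\in\mathcal J_m:\ r_k>\varepsilon}N_k\le C\varepsilon^{-2\rho}. \tag{8}$$

At level $k$, form $N_k$ disjoint groups of $\lfloor M_k/N_k\rfloor$ cells contained in $I$. Let $\Phi_{k,\iota}$ be the sum of the $\varphi_{k,i}$ over group $\iota$. These functions are orthogonal and have integral zero, and $\nu_k:=\|\Phi_{k,\iota}\|^2\asymp1/N_k$. For arrays of signs $\sigma,\tau$ indexed by $(k,\iota)$, put
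$$v_{m,\sigma}=\sum_{k\in\mathcal J_m}h_k\sum_{\iota}\sigma_{k,\iota}\Phi_{k,\iota},\qquad u_{m,\tau}=\sum_{k\in\mathcal J_m}r_k\sum_\iota\tau_{k,\iota}\Phi_{k,\iota}.$$
Both $h_k$ and $r_k$ are at most $h_+^{1/(2\kappa-1)}$. So for some $a>0$,
$$\|u_{m,\tau}\|_\infty+\|v_{m,\sigma}\|_\infty\le C2^{-am}. \tag{9}$$

**Step 3: densities.** For a small constant $\alpha\in(0,1]$, put
$$f_{m,\sigma}=f_0+\zeta/m+\alpha v_{m,\sigma}.$$
For $m_0$ large, this is a density between $f_0/2$ and $1$.

Let $v^k$ be the level-$k$ term of $v_{m,\sigma}$. For $0\le i\le P$ we have $\|\partial_j^iv^k\|_\infty\le Ch_k^{1-i/s_j}$. Since $0<s_j<\bar s_j$, summing two geometric series gives
$$\|\nabla^{\bar s_j}_{j,y}v_{m,\sigma}\|_\infty\le C\sum_kh_k\min\{1,|y|h_k^{-1/s_j}\}^{\bar s_j}\le C|y|^{s_j}.$$
Thus $f_{m,\sigma}\in\mathcal N(s,L)$ for $\alpha$ small and $m_0$ large. Similarly,
$$\|\nabla_{j,y}\partial_j^{\underline s_j}v_{m,\sigma}\|_\infty\le C\sum_{k\in\mathcal J_m}h_k^{1-\underline s_j/s_j}\min\{1,|y|h_k^{-1/s_j}\}.$$
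This is at most $C|y|^{s_j-\underline s_j}$ if there is a single level, or if $s_j$ is not an integer. So $f_{m,\sigma}\in\mathcal H(s,L)$ in the cases listed in the theorem.

**Step 4: the class and its entropy.** Let $\mathcal G$ be the set of all pairs $(m,\tau)$ with $m\ge m_0$. We first work with the loss
$$\ell((m,\tau),x)=\frac1{m^2c_0|K|}-\frac{2\zeta(x)}m-u_{m,\tau}(x).$$
By (9), its sup-norm is at most $C/m$. So all losses with $m>1/\varepsilon$ lie in one sup-norm ball of radius $C\varepsilon$.

For $m\le1/\varepsilon$, the signs at the levels with $r_k>\varepsilon$ determine the loss up to $C\varepsilon$, by (8). There are at most $C\varepsilon^{-2\rho}$ such signs. The logarithm of the sup-norm covering number at radius $C\varepsilon$ is therefore at most
$$\log(1+1/\varepsilon)+C\varepsilon^{-2\rho}\le C\varepsilon^{-2\rho}.$$
Sup-norm balls are brackets, so the bracketing entropy is at most $C\varepsilon^{-2\rho}$.

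**Step 5: the margin.** Under $f_{m,\sigma}$, the vanishing integrals and the disjoint supports give
$$R(m',\tau)=\Big(\frac1{m'}-\frac1m\Big)^2-\frac1{m^2}-\alpha\langle u_{m',\tau},v_{m,\sigma}\rangle .$$
We compare $g=(m',\tau)$ with $g^*=(m,\sigma)$.

First let $m'=m$. Put $y_k=\nu_k\,\#\{\iota:\tau_{k,\iota}\ne\sigma_{k,\iota}\}$, so that $y_k\le C$. Orthogonality gives
$$R(g)-R(g^*)=2\alpha\delta_m\sum_ky_k,\qquad \mathsf d(g,g^*)^2=4\sum_kr_k^2y_k\le C\max_kr_k^2\,\max_ky_k. \tag{10}$$
By (7) and $\kappa\ge1$,
$$\mathsf d(g,g^*)^{2\kappa}\le C\delta_m\max_ky_k\le C\alpha^{-1}\big(R(g)-R(g^*)\big).$$

Now let $m'\ne m$, and put $\theta=|1/m-1/m'|$. Then $\theta\ge1/(2m^2)$ and $\theta\ge1/(2m'^2)$. By (9), for $m_0$ large,
$$R(g)-R(g^*)\ge\theta^2-C2^{-am}\ge\frac{\theta^2}2\ge\frac1{8m^4}. \tag{11}$$
Also $\mathsf d(g,g^*)\le C(\theta+2^{-am}+2^{-am'})\le C\theta$. Since $\theta\le1$, we again have $\mathsf d(g,g^*)^{2\kappa}\le C(R(g)-R(g^*))$.

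So $g^*$ minimizes $R$, and MA($\kappa$) holds with a constant that does not depend on $m$ or $\sigma$.

**Step 6: neighbouring hypotheses.** We have $f_{m,\sigma}\ge f_0/2$ and $1+(z-y)^2\le2(1+z^2)(1+y^2)$. It follows that
$$f_{m,\sigma}*\eta(z)\ge C^{-1}\prod_j(1+z_j^2)^{-1}.$$
Let $\sigma$ and $\sigma'$ differ only at $(k,\iota)$. Apply Lemma 5 of the Appendix with $\lambda_j=2^{-l_j}\le2h_k^{1/s_j}$. It gives
$$\chi^2(f_{m,\sigma'}*\eta,\ f_{m,\sigma}*\eta)\le C\alpha^2h_k^2\int\prod_j(1+z_j^2)\,(\Phi_{k,\iota}*\eta)^2(z)\,dz\le\frac{C\alpha^2h_k^{2+2B}}{N_k}\le\frac{C\alpha^2}{2^m}.$$
The Kullback–Leibler divergence is at most $\chi^2$. By Pinsker's inequality, the two laws of a sample of size at most $2^m$ are within $C\alpha$ in total variation. Fix $\alpha$ small enough that this is at most $1/2$ and Step 3 applies. Then fix $m_0$.

**Step 7: conclusion.** Let the sample size satisfy $2^{m-1}<n\le2^m$, and let $\tilde g$ be any estimator. Let $\tilde\tau$ be its array of signs if its first coordinate is $m$, and the array of ones otherwise. Put
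$$W=\sum_k\nu_kN_k\asymp|\mathcal J_m|,\qquad Y=\frac1W\sum_k\nu_k\,\#\{\iota:\tilde\tau_{k,\iota}\ne\sigma_{k,\iota}\}\in[0,1].$$
By (7), $\delta_mW\asymp\psi_{2^m}\asymp\psi_n$, which is $o(m^{-4})$. So for large $m$, (10) and (11) give
$$\mathcal E(\tilde g)\ge2\alpha\delta_mW\,Y\quad\text{under }f_{m,\sigma}.$$

Draw $\sigma$ uniformly. By Step 6, each sign is estimated wrongly with probability at least $(1-\frac12)/2=\frac14$. Thus $\mathbb EY\ge1/4$. Since $Y\le1$, this gives $\mathbb P(Y\ge1/8)\ge1/7$. The same bound then holds for at least one fixed $\sigma$.

Finally, replace $\ell$ by $\frac12+\gamma_0\ell$ with $\gamma_0>0$. This multiplies the excess risk by $\gamma_0$, the entropy constant by $\gamma_0^{2\rho}$ and the margin constant by $\gamma_0^{2-1/\kappa}$. For $\gamma_0$ small, the loss takes values in $[0,1]$ and the two constants are at most $c$ and $\kappa_0$. ∎

### 6.4 Proof of Proposition 1

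By Lemma 4 in the sup-norm, we can fix $\lambda$ with $\|\mathcal K_\lambda*f-f\|_\infty\le ac_0/2$. Let $\phi$ be the characteristic function of $Z_1$ and $\phi_n$ its empirical version. Fourier inversion gives
$$\|\hat f_\lambda-\mathcal K_\lambda*f\|_\infty\le\frac{V(\lambda)}{(2\pi)^d}\int_{\{|\omega_j|\le1/\lambda_j\ \forall j\}}|\phi_n(\omega)-\phi(\omega)|\,d\omega .$$
The right-hand side has mean at most $V(\lambda)M(\lambda)/\sqrt n$. It changes by at most $2V(\lambda)M(\lambda)/n$ when one observation changes. By (a), for large $n$ it is at most $ac_0/2$ with probability at least $1-e^{-c'n}$.

On this event, $(1-a)f\le\hat f_\lambda\le(1+a)f$ on $K$. Since $\ell\ge0$, for every $g$,
$$(1-a)R(\tilde g)\le\langle\ell(\tilde g),\hat f_\lambda\rangle\le\langle\ell(g),\hat f_\lambda\rangle\le(1+a)R(g).\qquad∎$$

## 7. Appendix

### 7.1 Technical lemma for the upper bounds

The following is a standard approximation bound. We include its proof because the norm is local.

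**Lemma 4.** Let $f\in\mathcal N(s,L)$ be a density. For $\lambda\in(0,1]^d$ and $\mu\in(0,1]^d\cup\{0\}$,
$$\|\mathcal K_{\lambda\vee\mu}*f-\mathcal K_\mu*f\|_*\le CL\sum_j\lambda_j^{s_j}.$$
If $f\in\mathcal H(s,L)$, the same bound holds in the sup-norm.

*Proof.* Let $S_{j,\nu}$ be convolution with $\nu^{-1}\mathsf k(\cdot/\nu)$ in the $j$th variable, and let $S_{j,0}=\mathrm{Id}$. These operators commute. Both norms are translation invariant, so each operator has norm at most $\|\mathsf k\|_1$ for either of them. For $\nu>0$, put
$$w=\int\mathsf k(y)\,\nabla^{\bar s_j}_{j,2\nu y}f\,dy=\sum_{i=0}^{\bar s_j}(-1)^{\bar s_j-i}\binom{\bar s_j}{i}S_{j,2i\nu}f .$$
Minkowski's inequality gives $\|w\|_*\le CL\nu^{s_j}$.

For $i\ge1$, the multiplier of $S_{j,\nu}$ equals $1$ on the support of the multiplier of $S_{j,2i\nu}$. Hence $(\mathrm{Id}-S_{j,\nu})w=\pm(\mathrm{Id}-S_{j,\nu})f$, and so $\|f-S_{j,\nu}f\|_*\le CL\nu^{s_j}$.

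Now pass from $\mu$ to $\lambda\vee\mu$ one coordinate at a time. Only the coordinates with $\mu_j<\lambda_j$ change. Each contributes at most
$$\|\mathsf k\|_1^{d-1}\,\|S_{j,\lambda_j}f-S_{j,\mu_j}f\|_*\le CL\lambda_j^{s_j}.$$
The argument in the sup-norm is identical. ∎

### 7.2 Technical lemma for the lower bound

**Lemma 5.** Suppose that (NA′) holds, and let $\varphi$ be the wavelet of Section 6.3. Let $\lambda\in(0,1]^d$. Let $\Phi$ be a sum of distinct functions $\prod_j\varphi(x_j/\lambda_j-Si_j)$, $i\in\mathbb Z^d$, whose cells lie in $K$ and have total volume $\mathsf v$. Then
$$\int\prod_j(1+z_j^2)\,(\Phi*\eta)^2(z)\,dz\le C\,\mathsf v\prod_j\lambda_j^{2\beta_j}.$$

*Proof.* By Plancherel's identity, Leibniz's rule and (NA′), the left-hand side is at most
$$C\sum_{\gamma\in\{0,1\}^d}\int|\mathcal F[x^\gamma\Phi](\omega)|^2\prod_j(1+|\omega_j|)^{-2\beta_j}\,d\omega .$$
Since $0\le\beta_j\le P$, we have $(1+|\omega_j|)^{-2\beta_j}\le\lambda_j^{2\beta_j}(1+|\lambda_j\omega_j|^{-2P})$. It is therefore enough to show, for each $\gamma$ and each $E\subset\{1,\dots,d\}$, that
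$$\int|\mathcal F[x^\gamma\Phi](\omega)|^2\prod_{j\in E}|\lambda_j\omega_j|^{-2P}\,d\omega\le C\,\mathsf v. \tag{12}$$

On one cell, put $y_j=x_j/\lambda_j-Si_j$. There $x^\gamma\Phi$ is a product of factors of the form $\varphi(y_j)$ or $\lambda_j(Si_j+y_j)\varphi(y_j)$. Each factor is bounded by a constant, because the cell lies in $K$. It is supported in $[0,S]$ and is orthogonal to the polynomials of degree less than $P$. So it is the $P$th derivative in $y_j$ of a function that is supported in $[0,S]$ and bounded by a constant.

Summing over the cells gives $x^\gamma\Phi=\prod_{j\in E}(\lambda_j\partial_j)^PG$, where $|G|\le C$ and $G$ is supported in the same cells. The integral in (12) equals $(2\pi)^d\int G^2$, which is at most $C\mathsf v$. ∎
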